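# Optimal pointwise and uniform posterior contraction for a parabolic inverse problem without positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absorption coefficient $f$ in
$$\begin{cases}\partial_tu-\frac12\Delta u+fu=0&\text{on }\mathcal O\times(0,T),\\ u=g&\text{on }\partial\mathcal O\times(0,T),\\ u(\cdot,0)=u_0&\text{on }\mathcal O,\end{cases}$$
is to be recovered from $N$ noisy evaluations of the solution at random points. Kekkonen proved $L^2$-contraction of the posterior for rescaled Gaussian process priors when $g$ and $u_0$ are strictly positive. We remove the sign condition and find the exact contraction exponent of these priors. It is determined by the order of those zeros of $u$ that do not move in time. We then show that the whole posterior is asymptotically Gaussian in total variation. It follows that untruncated Gaussian priors attain minimax rates for pointwise and uniform loss, with no knowledge of the position or order of the zeros, and that credible intervals are confidence intervals. For homogeneous Dirichlet data the usual rescaling is polynomially suboptimal in $L^2$, and we give one that is optimal.

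**Contents.** 1 Introduction. 2 A parabolic inverse problem with general data. 3 Posterior contraction results. 4 Proofs.

## 1 Introduction

The coefficients of a partial differential equation can seldom be measured directly. What one records is the solution $u_f$ belonging to an unknown coefficient $f$, at finitely many points and with errors:
$$Y_i=u_f(Z_i)+\sigma W_i,\qquad i=1,\dots,N.\tag{1}$$
A widely used method of inversion is to give $f$ a prior built from a Gaussian process and to report the posterior distribution [30]. Its accuracy can be judged by how fast the posterior concentrates near the coefficient $f_0$ that produced the data. For nonlinear forward maps such rates were established in [23, 12], by shrinking the prior with $N$ and combining a regression rate with a stability estimate. The monograph [25] describes this theory.

Here $u_f$ solves the heat equation with absorption on a bounded domain $\mathcal O\subset\mathbb R^d$:
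$$\partial_tu-\tfrac12\Delta u+fu=0\ \text{ on }\mathcal O\times(0,T),\qquad u=g\ \text{ on }\partial\mathcal O\times(0,T),\qquad u(\cdot,0)=u_0.\tag{2}$$
Suppose that $f_0$ has Sobolev regularity $\alpha$, and put $\delta_N=N^{-(\alpha+2)/(2\alpha+4+d)}$. Kekkonen [16] proved that rescaled Gaussian priors give the $L^2$-rate $\delta_N^{\beta/(\beta+2)}$ for integers $2\le\beta<\alpha-d/2$, and that truncated wavelet priors give the minimax rate $\delta_N^{\alpha/(\alpha+2)}$. Koers, Szabó and van der Vaart [18] later obtained adaptive rates and credible balls by placing the prior on a differential expression in $u_f$. Both arguments divide by $u_f$, which must therefore stay away from zero. An unknown diffusivity is treated in [22]. For the elliptic Schrödinger equation, Giordano and Szabó [13] reach the minimax $L^2$-rate adaptively, up to logarithms, with truncated Gaussian series. Nickl [24] obtains nearly optimal uniform rates for that equation with bounded wavelet priors.

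We extend the theorem of [16] to data of arbitrary sign and to stronger losses. The relevant quantity is the order $k(x)$ to which $u_{f_0}(\cdot,t)$ vanishes at $x$ for all $t$ simultaneously. Let $k$ be its maximum. Under the hypotheses of Section 3 we prove the following.

- The priors of [16] contract in $L^2$ at rate $\delta_N^{\alpha/(\alpha+2+k)}$, and this exponent is exact. For $k=0$, which includes many sign-changing data, it is the minimax rate, obtained without truncation. For priors supported in the interior, all nonzero data give a polynomial rate.
- The posterior merges in total variation with the Gaussian posterior of the linearised model.
- A Gaussian prior that does not depend on $N$ attains the minimax pointwise rate $N^{-(\alpha-d/2)/(2\alpha+4+2k(x))}$, and its credible intervals have at least nominal coverage.
- The same prior, divided by $\sqrt{\log N}$, attains the uniform rate $(\log N/N)^{(\alpha-d/2)/(2\alpha+4+2k)}$. This is minimax when the order $k$ is attained along a curve, and in particular when $k=0$.
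- For $g=0$ and $u_0\ge0$, the minimax $L^2$-rate up to the boundary is $N^{-\alpha/(2\alpha+5+d)}$. A Gaussian prior attains it, but not with the scaling of [16].

The uniform rate is a polynomial improvement even for positive data, since interpolation from the optimal $L^2$-rate gives only $N^{-(\alpha-d/2)/(2\alpha+4+d)}$.

The proofs have two main ingredients. The first is a local stability estimate, found by testing the equation on a small ball where neither $f-f_0$ nor a time average of $u_{f_0}$ changes sign. Hölder stability from one sign-changing solution is known for elliptic problems [1, 4], and our argument for arbitrary nonzero data follows those papers.

The second is the Gaussian logarithmic Sobolev inequality. Its use for posterior approximation is taken from [14]. Other bounds on Laplace approximations are given in [29, 15], Bernstein–von Mises theorems at the $\sqrt N$ scale in [24, 26, 9], and conservative coverage for linear functionals, with an application to Darcy flow, in [2]. The link between optimal rates and moduli of continuity is due to Donoho [5, 6]. Posterior rates and coverage for functionals in conjugate linear problems were found in [17].

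Section 2 describes the model, Section 3 states the results, and Section 4 contains the proofs.

## 2 A parabolic inverse problem with general data

### 2.1 Function spaces and stationary zeros

Let $\mathcal O\subset\mathbb R^d$ be bounded, open and connected, with smooth boundary. Write $Q=\mathcal O\times(0,T)$ and $\Sigma=\partial\mathcal O\times(0,T)$. The $L^q$-norm on $\mathcal O$ or $Q$ is $\|\cdot\|_q$, and $B(x,s)$ is an open ball.

Fix an integer $\alpha>2+d/2$ and a compact set $K\subset\overline{\mathcal O}$, possibly equal to $\overline{\mathcal O}$. The spaces $C^2_K$ and $H^\alpha_K$ consist of the functions in $C^2(\mathbb R^d)$ and $H^\alpha(\mathbb R^d)$ that vanish outside $K$. Our only standing assumption on the data is that
$$g=\Psi|_\Sigma,\quad u_0=\Psi(\cdot,0)\quad\text{for some }\Psi\in L^2(0,T;H^{\alpha+2}(\mathcal O))\cap H^{1+\alpha/2}(0,T;L^2(\mathcal O)).\tag{3}$$
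This is condition (11) of [16] without its higher compatibility relations.

As in [16], fix a smooth bijection $\Phi:\mathbb R\to(f_{\min},\infty)$, where $0\le f_{\min}<1$, with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of every positive order. We write $f=\Phi\circ F$, $f_0=\Phi\circ F_0$ and so on, and put $\mathscr G(F)=u_f$. For $F\in H^\alpha_K$ and $\eta\in C_c^\infty(0,T)$, Lemma 15 shows that
$$v_{F,\eta}=\int_0^T\eta(t)\,u_f(\cdot,t)\,dt$$
belongs to $H^{\alpha+2}(\mathcal O)$.

**Definition 1.** The *stationary order* $k_F(x)$ at $x\in\overline{\mathcal O}$ is the least $|\gamma|<\alpha+2-d/2$ such that $\partial^\gamma v_{F,\eta}(x)\ne0$ for some $\eta$. It is $\infty$ if there is no such multi-index $\gamma$.

Thus $k_F(x)=0$ unless $u_f(x,t)=0$ for every $t$.

**Proposition 2.** *Let $F\in H^\alpha_K$.*

*(a) If $g,u_0\ge0$ are not both zero, then $k_F(x)=1$ at boundary points with $g(x,\cdot)\equiv0$, and $k_F(x)=0$ everywhere else.*

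*(b) For data of any sign, $k_F(x)=0$ at every $x\in\mathcal O$ with $|u_0(x)|+|\Delta u_0(x)|>0$.*

Higher orders also occur. For $d=2$ and $f=1$, the stationary solution $I_k(\sqrt2|x|)\cos(k\arg x)$, with $I_k$ the modified Bessel function, vanishes to order $k$ at the origin.

### 2.2 The observation model and the posterior

In (1) the $Z_i$ have the uniform law $\mu$ on $Q$, the $W_i$ are standard normal, all these variables are independent, and $\sigma>0$ is known. The law of the data is $P_F^N$. A prior $\Pi_N$ on $C_K^2$ gives the posterior
$$d\pi_N(F)\propto e^{\ell_N(F)}d\Pi_N(F),\qquad \ell_N(F)=-\frac1{2\sigma^2}\sum_{i=1}^N\big(Y_i-\mathscr G(F)(Z_i)\big)^2,$$
whose mean we denote by $\bar F_N$. The symbols $O_P$ and $o_P$ refer to $P^N_{F_0}$ unless stated otherwise.

The posterior *attains the rate $\varrho_N$* in a seminorm $\|\cdot\|$ if $\|\bar F_N-F_0\|=O_P(\varrho_N)$ and
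$$\pi_N(\|F-F_0\|>M_N\varrho_N)=o_P(1)\qquad\text{for every }M_N\to\infty.$$
Since $\Phi$ is Lipschitz, pointwise and $L^q$-rates pass from $F$ and $\bar F_N$ to $f$ and $\Phi\circ\bar F_N$.

## 3 Posterior contraction results

**Condition 3.** $\Pi'$ is a centred Gaussian Borel measure on $C_K^2$ whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously in $H^\alpha_K$.

This is assumed throughout. It covers the base priors of [16, Condition 2], including Whittle–Matérn processes multiplied by a cut-off. It also covers the Gaussian measure with $\mathcal H=H_0^\alpha(\mathcal O)$. We take
$$\Pi_N=\mathcal L(\tau_NF'),\quad F'\sim\Pi',\qquad \tau_N^*\le\tau_N\le1,\qquad \tau_N^*=N^{-d/(4\alpha+8+2d)}.\tag{4}$$
The scaling of [16] is $\tau_N=\tau_N^*$.

**Definition 4.** Let $0\le k<\alpha+2-d/2$ be an integer. A set $\Theta\subset\mathcal H$ is a *class of order $k$* if it is bounded in $\mathcal H$, closed in the uniform norm, and $k_F(x)\le k$ for all $F\in\Theta$ and $x\in K$.

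By Proposition 2, closed balls of $\mathcal H$ are classes of order $0$ for positive data, and of order $1$ for nonzero nonnegative data. For general data suppose that $k_{F_*}\le k$ on $K$, where $F_*\in\mathcal H$. Then, by Lemma 15(b),
$$\Theta(F_*;M_1,M_2)=\{F:\|F-F_*\|_{\mathcal H}\le M_1,\ \|F-F_*\|_\infty\le M_2\}\tag{5}$$
is a class of order $k$ for any $M_1$ and all small $M_2$. A statement holds *uniformly on $\Theta$* if it holds along every sequence $F_0=F_{0,N}\in\Theta$.

### 3.1 Rescaled Gaussian priors

**Theorem 5.** *Let $\tau_N=\tau_N^*$.*

*(a) Let $\Theta$ be a class of order $k$. For every $A>0$ there is $L$ such that, uniformly on $\Theta$,*
$$\pi_N\Big(\|f-f_0\|_2>L\delta_N^{\frac{\alpha}{\alpha+2+k}}\Big)=O_P\big(e^{-AN\delta_N^2}\big),\qquad \|\bar F_N-F_0\|_2=O_P\Big(\delta_N^{\frac{\alpha}{\alpha+2+k}}\Big).$$

*(b) Let $K\subset\mathcal O$ and $(g,u_0)\neq(0,0)$. For every $F_0\in\mathcal H$ there is $\theta>0$ such that the posterior attains the rate $\delta_N^\theta$ in $\|\cdot\|_\infty$.*

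For positive data, part (a) replaces $\beta$ by $\alpha$ in Theorems 4 and 5 of [16]. The assumption on the data in (b) is necessary, since zero data give $u_f=0$ for every $f$.

### 3.2 Gaussian approximation and optimal rates

Put $\alpha_k=2k+\max(2+d/2,\,d)$.

**Condition 6.** $\Theta$ is a class of order $k$, and either (i) $\tau_N=\tau_N^*$ and $\alpha>\alpha_k$, or (ii) $\alpha>\alpha_k+d/2$.

For $k=0$ and $d\le4$, case (i) is the full range $\alpha>2+d/2$.

Let $S_f=\partial_t-\frac12\Delta+f$, and let $V_f$ be its inverse under zero initial and boundary values. The derivative of $\mathscr G$ is
$$I_F\psi=-V_f\big(\Phi'(F)\,\psi\,u_f\big),\qquad\text{and we write }I=I_{F_0}.\tag{6}$$
Define a probability measure by $d\nu_N\propto e^{\tilde\ell_N}d\Pi_N$, where
$$\tilde\ell_N(F)=\frac1{\sigma^2}\sum_{i=1}^N\big(Y_i-\mathscr G(F_0)(Z_i)\big)\,I(F-F_0)(Z_i)-\frac N{2\sigma^2}\|I(F-F_0)\|^2_{L^2(\mu)}.$$
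Expanding $F$ in an orthonormal basis of $\mathcal H$ that diagonalises $I^*I$ shows that $\nu_N$ is Gaussian. Its mean $\tilde F_N$ maximises $\tilde\ell_N(F)-\|F\|_{\mathcal H}^2/(2\tau_N^2)$. Its Cameron–Martin norm, and the standard deviation it gives to a continuous linear functional $\phi$, are
$$\|\psi\|_N^2=\frac N{\sigma^2}\|I\psi\|_{L^2(\mu)}^2+\tau_N^{-2}\|\psi\|_{\mathcal H}^2,\qquad \mathrm{sd}_N(\phi)=\sup_{\|\psi\|_N\le1}|\phi(\psi)|.\tag{7}$$
We write $\mathrm{sd}_N(x)$ when $\phi$ is evaluation at $x$.

**Theorem 7.** *Under Condition 6 there is $c>0$ such that, uniformly on $\Theta$,*
$$\mathrm{KL}(\pi_N\,|\,\nu_N)+\|\pi_N-\nu_N\|_{TV}^2=O_P(N^{-c}).$$
*Moreover $|\phi(\bar F_N-\tilde F_N)|\le \mathrm{sd}_N(\phi)\sqrt{2\,\mathrm{KL}(\pi_N\,|\,\nu_N)}$ for every continuous linear functional $\phi$ on $C_K^2$.*

Our main rates follow by choosing the amplitude.

**Theorem 8.** *Let $\Theta$ be a class of order $k$ and let $\alpha>\alpha_k+d/2$. The following hold uniformly on $\Theta$.*

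*(a) Let $\tau_N=1$ and $x\in K$, and suppose that $k_F(x)\le j$ on $\Theta$. For the loss $|F(x)-F_0(x)|$ the posterior attains the rate*
$$N^{-\frac{\alpha-d/2}{2\alpha+4+2j}}.$$

*(b) Let $\tau_N=(\log N)^{-1/2}$. In $\|\cdot\|_\infty$ the posterior attains the rate*
$$\Big(\frac{\log N}N\Big)^{\frac{\alpha-d/2}{2\alpha+4+2k}}.$$

*(c) Let $k=1$ and $\tau_N^2=N^{-(d-1)/(2\alpha+5+d)}$. In $\|\cdot\|_2$ the posterior attains the rate $N^{-\alpha/(2\alpha+5+d)}$.*

The priors in (a) and (b) involve neither $j$ nor $k$. The fixed prior is in fact locally optimal for every linear functional.

**Theorem 9.** *In the setting of Theorem 8 let $\tau_N=1$ and fix $F_0\in\Theta$. Let $\phi_N$ be any continuous linear functionals on $C_K^2$ that are not zero on $\mathcal H$.*

*(a) For the loss $|\phi_N(F-F_0)|$ the posterior attains the rate $\mathrm{sd}_N(\phi_N)$.*

*(b) There are $F_{1,N}$ with $\|F_{1,N}-F_0\|_{\mathcal H}\le1$ such that all estimators $\hat\phi_N$ satisfy*
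$$\max_{F\in\{F_0,F_{1,N}\}}P_F^N\big(|\hat\phi_N-\phi_N(F)|\ge\tfrac12\mathrm{sd}_N(\phi_N)\big)\ge\tfrac14-o(1).$$

*(c) The equal-tailed credible interval of level $1-\vartheta$ for $\phi_N(F)$ contains $\phi_N(F_0)$ with probability at least $1-\vartheta-o(1)$.*

Since $\Phi$ is increasing, (c) also applies to credible intervals for $f(x)$.

### 3.3 Lower bounds

Let $F_*\in\mathcal H$. Let $\Gamma\subset\overline{\mathcal O}$ be a nonempty compact smooth submanifold of dimension $m\in\{0,\dots,d\}$, possibly with boundary. Assume that, for some neighbourhood $\mathcal N$ of $\Gamma$, the space $\mathcal H$ contains all $H^\alpha$-functions with compact support in $\mathcal O\cap\mathcal N$, with equivalent norms. This holds for $H_0^\alpha(\mathcal O)$, and for a Matérn prior whose cut-off equals one on $\mathcal N$. Assume also one of the following:

- (I) $\Gamma\subset\mathcal O$ and $k_{F_*}\ge j$ on $\Gamma$, for an integer $0\le j<\alpha-1-d/2$.
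- (II) $\Gamma\subset\partial\mathcal O$, $g=0$ on $\Gamma\times(0,T)$, and $j=1$.

**Theorem 10.** *(a) For all $M_1,M_2>0$ there is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\hat f}\ \sup_{F\in\Theta(F_*;M_1,M_2)}P_F^N\big(\|\hat f-f\|\ge c\varrho_N\big)>0,$$
*where the infimum is over all estimators, in each of these cases:*

| loss | $\varrho_N$ |
|---|---|
| $L^2$ | $N^{-\alpha/(2\alpha+4+2j+m)}$ |
| uniform, if $m\ge1$ | $(\log N/N)^{(\alpha-d/2)/(2\alpha+4+2j)}$ |
| uniform; or pointwise at $x\in\Gamma$ in case (I) | $N^{-(\alpha-d/2)/(2\alpha+4+2j)}$ |

*(b) Suppose also that $k_{F_*}\le j$ on $K$ and $\tau_N=\tau_N^*$. There is a sequence $F_{1,N}$, bounded in $\mathcal H$ and converging uniformly to $F_*$, such that*
$$\pi_N\Big(\|f-\Phi\circ F_{1,N}\|_2\le\delta_N^{\frac\alpha{\alpha+2+j}}\Big)\to0\quad\text{in }P^N_{F_{1,N}}\text{-probability}.$$

Part (b) shows that the exponent in Theorem 5(a) is exact. Part (a) matches Theorem 8(a) at interior points. With $j=k$ it matches Theorem 8(b), exactly if $m\ge1$ and up to the logarithm if $m=0$. With $j=0$ and $m=d$ it matches Theorem 5(a) for $k=0$.

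With $j=1$ and $m=d-1$ it matches Theorem 8(c). An example is $g=0$, $0\le u_0\not\equiv0$ and $\mathcal H=H_0^\alpha(\mathcal O)$. There the rate $\delta_N^{\alpha/(\alpha+3)}$ of the usual rescaling is polynomially slower than the minimax rate.

We do not claim that the thresholds in Condition 6 are necessary. We also do not determine the best amplitude for $L^2$-loss when $k\ge2$.

## 4 Proofs

### 4.1 Proofs of the main results

We set $\sigma=1$, which affects only constants. Constants may depend on $\Theta$ but not on $F_0\in\Theta$, and $N$ is large. Write $\tau=\tau_N$, $h=F-F_0$, $w=\mathscr G(F)-\mathscr G(F_0)$, and
$$\lambda=\frac1{\tau\sqrt N},\quad r=\lambda^{\frac1{\alpha+2}},\quad\rho=\lambda^{\frac1{\alpha+2+k}},\quad D=r^{-d},\quad R=\tau\sqrt D,\quad\varepsilon=R\lambda=\sqrt{D/N}.\tag{8}$$
If $\tau=\tau_N^*$, then $R=1$, $\lambda=\varepsilon=\delta_N$ and $D=N\delta_N^2$. In general
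$$r\le N^{-1/(2\alpha+4+d)},\qquad r\le\rho,\qquad 1\le R\le r^{-d/2}.$$
Fix $p=2$ if $d\le3$, and $p>d/2$ close to $d/2$ if $d\ge4$. Put $\kappa=d/2-d/p$.

The propositions stated below are proved in Section 4.2.

**Proposition 11.** *The map $\mathscr G:C(\overline{\mathcal O})\to C(\overline Q)$ is uniformly bounded and continuously differentiable, with derivative (6). For all continuous $F,F_0,\psi$,*
$$\|I_F\psi\|_2\lesssim\|\psi\|_2,\quad\|I_F\psi\|_\infty\lesssim\|\psi\|_p,\quad\|w\|_2\lesssim\|h\|_2,\quad\|w\|_\infty\lesssim\|h\|_p,\tag{9}$$
$$\|(I_F-I)\psi\|_q\lesssim\|h\|_p\|\psi\|_q\quad(q=2,\infty),\tag{10}$$
$$\|w-Ih\|_2\lesssim\|h\|_p\|h\|_2.\tag{11}$$
*For $F,F_0$ in a bounded subset of $C_K^2$,*
$$\|w\|_2\lesssim\|h\|_{H^{-2}(\mathbb R^d)}.\tag{12}$$

Let $\mathsf P$ be the $L^2(B(0,1))$-projection onto the polynomials of degree less than $\alpha$. For $0<s\le1$ let $X_s$ be a maximal $s$-separated subset of $K$. The balls $B(x,s)$, $x\in X_s$, cover $K$ and have bounded overlap. With $h_{x,s}=h(x+s\,\cdot)$, define
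$$e_s(x,h)=\|h_{x,s}-\mathsf Ph_{x,s}\|_{C^2(B(0,1))},\qquad|h|_s^2=\sum_{x\in X_s}e_s(x,h)^2.$$
The Bramble–Hilbert lemma and the embedding $H^\alpha\subset C^{9/4}$ give
$$\|h_{x,s}-\mathsf Ph_{x,s}\|_{C^{9/4}(B(0,1))}\lesssim s^{\alpha-d/2}\|h\|_{H^\alpha(B(x,s))},\qquad|h|_s\lesssim s^{\alpha-d/2}\|h\|_{H^\alpha}.\tag{13}$$

**Proposition 12.** *Let $\Theta$ be a class of order $k$. There are finitely many $\eta_i\in C_c^\infty(0,T)$ such that the functions $v_i=v_{F_0,\eta_i}$ satisfy*
$$a(x,s):=\max_i\max_{|\gamma|\le k}s^{|\gamma|}|\partial^\gamma v_i(x)|\gtrsim s^k\qquad(x\in K,\ s\le1,\ F_0\in\Theta).$$
*If $k_F(x_0)\le j$ on $\Theta$ at a given $x_0\in K$, one can also arrange that $a(x_0,s)\gtrsim s^j$. For $h\in C_K^2$, $x\in K$ and $s$ below a fixed $s_0>0$, with $Q_{x,s}=(B(x,s)\cap\mathcal O)\times(0,T)$,*
$$\|h\|_{L^\infty(B(x,s))}\lesssim e_s(x,h)+\frac{\|Ih\|_{L^2(Q_{x,s})}}{s^{2+d/2}a(x,s)},\tag{14}$$
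$$1\wedge\|h\|_{L^\infty(B(x,s))}\lesssim e_s(x,h)+(1+s^2\|F\|_\infty)\frac{\|w\|_{L^2(Q_{x,s})}}{s^{2+d/2}a(x,s)}.\tag{15}$$

Summing (14) over $X_s$ and using $\ell^2\subset\ell^q$ gives
$$\|h\|_q\lesssim s^{d/q}\big(|h|_s+s^{-2-k-d/2}\|Ih\|_2\big),\qquad2\le q\le\infty.\tag{16}$$
By (15), the same holds with $w$ in place of $Ih$ when $\|F\|_\infty$ is bounded.

**Proposition 13.** *Let $F_0$ lie in a bounded subset of $\mathcal H$. Let the data have law $P_{F_1}^N$, where $\|\mathscr G(F_1)-\mathscr G(F_0)\|_2\le\varepsilon$. The following hold with constants independent of $F_1$.*

*(a) There is $C_1$ such that, for all measurable functions $\Xi_N\ge0$ of $F$ and the data,*
$$\int\Xi_N\,d\pi_N=O_P\Big(e^{C_1D}\int\mathbb E_F^N\,\Xi_N(F,\cdot)\,d\Pi_N(F)\Big).\tag{17}$$

*(b) If $\tau=\tau_N^*$, then for every $A$ there is $L$ such that $\pi_N(\|w\|_2>L\varepsilon\text{ or }\|F\|_{C^2}>L)=O_P(e^{-AD})$.*

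*(c) Let $F_0$ lie in a class of order $k$, and suppose that $\tau=\tau_N^*$ or $\alpha>\alpha_k+d/2$. For every $A$ there is $L$ such that $\pi_N(\mathcal A^c)=O_P(e^{-AD})$, where*
$$\mathcal A=\{F:\|h\|_q\le LR\rho^{\alpha-d/2+d/q}\text{ for all }2\le q\le\infty\}.\tag{18}$$

Under the prior, $(1+\|F\|_\infty)^2\mathbf 1\{\|F\|_\infty>N\}$ has mean at most $e^{-cN^2}$. Hence (17) shows that, for possibly data-dependent sets $E_N$,
$$\pi_N(E_N)=O_P(e^{-D})\quad\Longrightarrow\quad\int_{E_N}(1+\|F\|_\infty)^2d\pi_N=O_P(N^2e^{-D}).\tag{19}$$
Note that $e^{-D}$ decays faster than every power of $N$.

**Proof of Theorem 5.** The first claim in (a) is Proposition 13(c) with $R=1$ and $q=2$. The second follows from Jensen's inequality and (19) with $E_N=\mathcal A^c$.

For (b), write $u=u_{f_0}$ and $J(x,s,t)=\int_{B(x,s)}u(y,t)^2dy$. We use the doubling inequality [8, Theorem 2(1)], rescaled and with time reversed. It states that if $B(x,4s_1)\times[t-16s_1^2,t]\subset Q$ and $J(x,s_1,t)\ge c>0$, then
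$$J(x,2s,t)\le CJ(x,s,t)\qquad(0<s\le s_1/2),$$
where $C$ depends only on $c,s_1,d,\|f_0\|_\infty$ and $\|u\|_\infty$.

Choose $t_0\in(0,T)$ with $u(\cdot,t_0)\not\equiv0$. If $u(\cdot,t_0)$ vanishes near $x$, doubling forces it to vanish on $B(x,s_1)$. The set of such points $x$ is therefore open and closed in $\mathcal O$, and so it is empty. By continuity and compactness, $J(x,s_1,t)\ge c$ for a small $s_1$, all $x\in K$ and all $t$ near $t_0$. Iterating the doubling inequality gives $J(x,s,t)\gtrsim s^M$ for these $x,t$, all $s\le s_1$ and some $M$.

Let $\|F\|_{C^2}\le L$, and let $\eta\ge0$ be a nonzero bump function supported near $t_0$. Test $S_fw=-(f-f_0)u$ against $\varphi=\eta hu$. The formal adjoint $S_f^*$ satisfies $\|S_f^*\varphi\|_2\lesssim1$ by Lemma 15(a), and $h(f-f_0)\gtrsim h^2$. Hence
$$\int_Q\eta h^2u^2\lesssim\|w\|_2.$$
Since $|h|\ge\|h\|_\infty/2$ on a ball of radius $c\|h\|_\infty$ centred in $K$, we obtain $\|h\|_\infty^{2+M}\lesssim\|w\|_2$. Proposition 13(b) and (19) finish the proof. ∎

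**Proof of Theorem 7.** If $\|\psi\|_N\le1$, then $\|\psi\|_{\mathcal H}\le\tau$ and $\|I\psi\|_2\lesssim\tau\lambda$. So (13) and (16) with $s=\rho$ give
$$\|\psi\|_q\lesssim\tau\rho^{\alpha-d/2+d/q}\|\psi\|_N,\qquad2\le q\le\infty.\tag{20}$$
Since $\sqrt NR=r^{-\alpha-2-d/2}$ and $\rho^{2\alpha-\kappa}\le r^{2\alpha-\kappa-2k}$, Condition 6 yields
$$\Lambda_N:=\sqrt NR^2\rho^{2\alpha-\kappa}\le R\,r^{\alpha-2k-2-d/2-\kappa}\le N^{-c}.\tag{21}$$
Here we used that $2k+2+d/2+\kappa$ equals $\alpha_k$ for $d\le3$, and is arbitrarily close to it for $d\ge4$. Condition 6 also gives $D^3/N=(Rr^{\alpha+2-d})^2\le1$.

*1. Reduction to a gradient bound.* Put $U=\ell_N-\tilde\ell_N$, so that $d\pi_N\propto e^Ud\nu_N$. The function $U$ is continuously differentiable, and by (9) its derivative satisfies
$$\mathrm{sd}_N(U'(F))\lesssim(1+\|F\|_\infty)\sum_i(1+|Y_i|).$$
As $\ell_N\le0$, both $e^{U/2}$ and its Cameron–Martin gradient lie in $L^2(\nu_N)$. The Gaussian logarithmic Sobolev inequality [3, Theorem 5.5.1] therefore gives
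$$\mathrm{KL}(\pi_N\,|\,\nu_N)\le\frac12\int\mathrm{sd}_N(U'(F))^2\,d\pi_N(F).$$

*2. The gradient at a fixed point.* Fix $F\in\mathcal A$ and work under $P_F^N$. Then $W_i=Y_i-\mathscr G(F)(Z_i)$ is standard normal and independent of $Z_i$. Define
$$\chi_i(\psi)=W_i\,(I_F-I)\psi(Z_i)-w(Z_i)\,I\psi(Z_i).$$
Differentiation gives
$$U'(F)\psi=\sum_{i=1}^N\big(\chi_i(\psi)-\mathbb E\chi_i(\psi)\big)+N\langle Ih-w,I\psi\rangle_{L^2(\mu)}.\tag{22}$$
For $\|\psi\|_N\le1$, the last term is $O(\sqrt N\|h\|_p\|h\|_2)=O(\Lambda_N)$ by (11) and (18).

For the sum we use Talagrand's inequality [11, Theorem 3.3.9] in the following form. Consider $N$ i.i.d. centred vectors in a separable Hilbert space, with norm at most $b_0$, mean squared norm at most $b_1^2$, and variance at most $b_2^2$ in each unit direction. Then their sum has norm at most
$$C\big(b_1\sqrt N+b_2\sqrt{Nt}+b_0t\big)$$
with probability at least $1-e^{-t}$.

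Take $t=(C_1+1)D$ and replace $W_i$ by $W_i\mathbf 1\{W_i^2\le4t\}$. This leaves $\mathbb E\chi_i$ unchanged, and it alters the sum with probability at most $2Ne^{-2t}\le e^{-t}$. By (9) and (10),
$$\mathbb E\chi_i(\psi)^2\lesssim\|h\|_p^2\|\psi\|_2^2,\qquad|\chi_i(\psi)|\lesssim\sqrt D\,\|h\|_p\|\psi\|_\infty.$$
For an orthonormal basis $(\psi_l)$ of $(\mathcal H,\|\cdot\|_N)$, (20) gives
$$\sum_l\|\psi_l\|_2^2=\int_K\mathrm{sd}_N(x)^2dx\lesssim\tau^2\rho^{2\alpha-d}\le R^2\rho^{2\alpha}.$$
In the dual of $(\mathcal H,\|\cdot\|_N)$ we may thus take
$$b_0\lesssim\sqrt D\,R\rho^\alpha\|h\|_p,\qquad b_1\lesssim R\rho^\alpha\|h\|_p,\qquad b_2\lesssim\tau\rho^\alpha\|h\|_p.$$
Because $D^3\le N$, all three terms in Talagrand's bound are $O(\sqrt NR\rho^\alpha\|h\|_p)=O(\Lambda_N)$. Consequently
$$\sup_{F\in\mathcal A}P_F^N\big(\mathrm{sd}_N(U'(F))>C\Lambda_N\big)\le2e^{-(C_1+1)D}.$$

*3. Conclusion.* By (17) and Proposition 13(c), the set $E_N=\{F:\mathrm{sd}_N(U'(F))>C\Lambda_N\}$ has posterior mass $O_P(e^{-D})$ under $P^N_{F_0}$. Step 1 and (19) now give
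$$\mathrm{KL}(\pi_N\,|\,\nu_N)\lesssim\Lambda_N^2+O_P(N^4e^{-D}).$$
Pinsker's inequality bounds the total variation distance. Finally, the variational formula for relative entropy gives
$$t\,\phi(\bar F_N-\tilde F_N)\le\mathrm{KL}(\pi_N\,|\,\nu_N)+\tfrac12t^2\,\mathrm{sd}_N(\phi)^2\qquad(t\in\mathbb R).$$
Optimising in $t$ proves the last claim. ∎

**Proof of Theorem 8.** A draw from $\nu_N$ has the form $F_0+\beta_N+\xi_N+G_N$. Here $G_N$ is centred Gaussian with Cameron–Martin norm $\|\cdot\|_N$, and $\tilde F_N=F_0+\beta_N+\xi_N$, where
$$\langle\beta_N,\psi\rangle_N=-\tau^{-2}\langle F_0,\psi\rangle_{\mathcal H},\qquad\langle\xi_N,\psi\rangle_N=\sum_iW_i\,I\psi(Z_i).\tag{23}$$
In particular $\|\beta_N\|_N\lesssim1/\tau$.

Given the design, $\xi_N$ is centred Gaussian. By (9) and (20), each functional $\psi\mapsto I\psi(z)$ has dual norm $O(\tau\rho^{\alpha-\kappa})$. By independence, the centred quadratic form
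$$\psi\mapsto\sum_iI\psi(Z_i)^2-N\|I\psi\|^2_{L^2(\mu)}$$
has expected Hilbert–Schmidt norm $O(\sqrt N\tau^2\rho^{2\alpha-2\kappa})=O(\Lambda_N)$ on $(\mathcal H,\|\cdot\|_N)$. So, simultaneously for all $\phi$,
$$\operatorname{Var}\big(\phi(\xi_N)\mid Z_1,\dots,Z_N\big)\le(1+o_P(1))\,\mathrm{sd}_N(\phi)^2.\tag{24}$$
Also, (13) and (14) give
$$\mathrm{sd}_N(x)\lesssim\tau s^{-d/2}\Big(s^\alpha+\frac{\lambda}{s^2a(x,s)}\Big),\qquad s\le s_0.\tag{25}$$

By Theorem 7, we may replace $\pi_N$ by $\nu_N$, and $|\bar F_N-\tilde F_N|(x)\le o_P(1)\,\mathrm{sd}_N(x)$ uniformly in $x$. It therefore suffices to bound $\beta_N$, $\xi_N$, $G_N$ and $\mathrm{sd}_N(\cdot)$ in each loss.

(a) For $\tau=1$, the three terms $\beta_N(x),\xi_N(x),G_N(x)$ are $O_P(\mathrm{sd}_N(x))$. Apply (25) with $a(x,s)\gtrsim s^j$ and $s=N^{-1/(2\alpha+4+2j)}$.

(b) By (20), $\|\beta_N\|_\infty\lesssim\rho^{\alpha-d/2}$ and $\mathrm{sd}_N(x)\lesssim\tau\rho^{\alpha-d/2}$. Since $\mathcal H$ embeds in $C^1$, the increment $G_N(x)-G_N(y)$ has standard deviation $O(\tau|x-y|)$. Dudley's entropy bound gives
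$$\mathbb E\|G_N\|_\infty\lesssim\tau\rho^{\alpha-d/2}\sqrt{\log N}=\rho^{\alpha-d/2}.$$
By (24) the same argument applies to $\xi_N$, conditionally on the design. As $\lambda^2=\log N/N$, this is the stated rate.

(c) Here $\rho=N^{-1/(2\alpha+5+d)}$, $\tau^2=\rho^{d-1}$ and $\lambda=\rho^{\alpha+3}$. By (20), $\|\beta_N\|_2\lesssim\rho^\alpha$. In view of (24), it remains to show that $\int_K\mathrm{sd}_N(x)^2dx\lesssim\rho^{2\alpha}$.

Put $\bar v=\max_i|v_i|$, so that $a(x,s)\gtrsim\max(s,\bar v(x))$. Choosing $s=\rho\,(1\wedge\rho/\bar v(x))^{1/(\alpha+2)}$ in (25) gives
$$\mathrm{sd}_N(x)^2\lesssim\tau^2\rho^{2\alpha-d}\Big(1\wedge\frac\rho{\bar v(x)}\Big)^{\frac{2\alpha-d}{\alpha+2}}.$$

We claim that $\operatorname{vol}\{x\in K:\bar v(x)\le t\}\lesssim t$. Since $a(x,1)\ge c$, for $t<c$ this set is covered by the finitely many sets $\{|v_i|\le t,\ |\partial_lv_i|\ge c\}$. Extend $v_i$ to $\mathbb R^d$ with bounded $C^2$-norm, and cut each line in direction $l$ into intervals of a small fixed length. On an interval that meets such a set we have $|\partial_lv_i|\ge c/2$, so the intersection has length at most $4t/c$. Fubini's theorem proves the claim.

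The exponent $(2\alpha-d)/(\alpha+2)$ exceeds one because $\alpha>d+2$. Integration therefore gives $\int_K\mathrm{sd}_N(x)^2dx\lesssim\tau^2\rho^{2\alpha-d+1}=\rho^{2\alpha}$. ∎

**Proof of Theorem 9.** Part (a) follows from (23), (24) and Theorem 7.

For (b), choose $\psi$ with $\|\psi\|_N=1$ and $\phi_N(\psi)=\mathrm{sd}_N(\phi_N)$, and put $F_{1,N}=F_0+\psi$. By (11), (20) and (21),
$$\sqrt N\,\|\mathscr G(F_{1,N})-\mathscr G(F_0)\|_{L^2(\mu)}\le1+o(1).$$
The two laws of the data thus have Kullback–Leibler divergence at most $\frac12+o(1)$, and hence total variation distance at most $\frac12+o(1)$. Le Cam's two-point argument gives (b).

For (c), note that $\|\beta_N\|_N=\sup_{\|\psi\|_N\le1}|\langle F_0,\psi\rangle_{\mathcal H}|$. Any sequence with $\|\psi_N\|_N\le1$ is bounded in $\mathcal H$ and tends to zero uniformly by (20), so it tends to zero weakly in $\mathcal H$. Thus $\|\beta_N\|_N\to0$, and
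$$\phi_N(\tilde F_N-F_0)=\phi_N(\xi_N)+o(\mathrm{sd}_N(\phi_N)).$$
By Theorem 7, the credible interval has endpoints $\phi_N(\tilde F_N)\pm(z+o_P(1))\,\mathrm{sd}_N(\phi_N)$, where $z$ is the standard normal $(1-\vartheta/2)$-quantile. Now use (24). ∎

For the lower bounds, fix $\zeta\in C_c^\infty(B(0,1))$ with $\zeta(0)=1$ that is orthogonal to all polynomials of degree at most $j+2$. For small $s$, choose $n\simeq s^{-m}$ disjoint balls $B_l=B(x_l,s)$ with closures in $\mathcal O\cap\mathcal N$. In case (I) centre them on $\Gamma$, and in case (II) place them within distance $O(s)$ of $\Gamma$. Put $\zeta_l=\zeta((\cdot-x_l)/s)$.

**Proposition 14.** *Let $b=\sum_lc_l\zeta_l$, with $\|b\|_\infty$ small and $s^{-\alpha}\|b\|_2\le M$. Then $F_b=\Phi^{-1}\circ(f_*+b)$ satisfies*
$$\|F_b-F_*\|_{\mathcal H}\le C_Ms^{-\alpha}\|b\|_2,\qquad\|\mathscr G(F_b)-\mathscr G(F_*)\|_2\le Cs^{2+j}\|b\|_2,$$
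*where $C$ does not depend on $M$.*

**Proof of Theorem 10.** (a) All the perturbations below have $\|b\|_2\lesssim cs^\alpha$. For small $c$, Proposition 14 gives $F_b\in\Theta(F_*;M_1,M_2)$ and
$$\mathrm{KL}(P^N_{F_b}\,|\,P^N_{F_*})\lesssim c^2Ns^{2\alpha+4+2j}.$$
By [31, Theorems 2.2 and 2.5], it suffices to find hypotheses separated by a multiple of $\varrho_N$ whose divergences are at most a small multiple of the logarithm of their number.

For the first row take $s=N^{-1/(2\alpha+4+2j+m)}$ and $c_l\in\{0,\,cn^{-1/2}s^{\alpha-d/2}\}$. The divergences are $O(c^2n)$. For $m\ge1$, the Varshamov–Gilbert bound provides $2^{n/8}$ such functions at mutual $L^2$-distance of order $cs^\alpha$. For $m=0$, two hypotheses suffice.

For the second row take the $n$ functions $b=cs^{\alpha-d/2}\zeta_l$, with $s=(\log N/N)^{1/(2\alpha+4+2j)}$. The divergences are $O(c^2\log N)$, and $\log n\simeq\log N$.

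For the third row compare $0$ with $cs^{\alpha-d/2}\zeta_1$, where $s=N^{-1/(2\alpha+4+2j)}$. For pointwise loss choose $x_1=x$.

(b) Let $L$ be the constant of Proposition 13(c) for $F_0=F_*$, $k=j$ and $A=1$. Put
$$L'=L\|\Phi'\|_\infty+2,\qquad s=c\rho,\qquad b=L'\rho^\alpha\zeta_1/\|\zeta_1\|_2,\qquad F_{1,N}=F_b.$$
Then $\|b\|_\infty\to0$. By Proposition 14, the sequence $F_{1,N}$ is bounded in $\mathcal H$, and for a small fixed $c$
$$\|\mathscr G(F_{1,N})-\mathscr G(F_*)\|_2\le CL'c^{2+j}\delta_N\le\delta_N.$$
So Proposition 13(c) applies under $P^N_{F_{1,N}}$, and the posterior concentrates on $\{\|f-f_*\|_2\le L\|\Phi'\|_\infty\rho^\alpha\}$. Every such $f$ is at distance at least $2\rho^\alpha$ from $f_*+b$. ∎

### 4.2 Proofs of the Propositions

Let $f\ge0$ be continuous. The Dirichlet heat kernel of $\frac12\Delta-f$ is dominated by the free Gaussian kernel. Its norms $L^p\to L^\infty$ and $L^{2p/(p+2)}\to L^2$ at time $t$ are therefore $O(t^{-d/(2p)})$, which is integrable at zero. By the inequalities of Hölder and Young, uniformly in $f$,
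$$\|V_f\omega\|_\infty\lesssim\sup_t\|\omega(\cdot,t)\|_p,\qquad\|V_f(b\,\omega)\|_2\lesssim\|b\|_p\|\omega\|_2\quad\text{for }b=b(x).\tag{26}$$
If $\|f\|_\infty$ is bounded, maximal regularity shows that the adjoint of $V_f$ maps $L^2(Q)$ boundedly into $L^2(0,T;H^2\cap H_0^1)$. By duality, as in [16, Section 4.2],
$$\|V_f\omega\|_2\lesssim\sup_t\ \sup\Big\{\int_{\mathcal O}\omega(\cdot,t)\varphi:\ \varphi\in H^2\cap H^1_0,\ \|\varphi\|_{H^2}\le1\Big\}.\tag{27}$$
Subtracting the equations for $f$ and $f_0$ gives
$$w=-V_f\big((f-f_0)u_{f_0}\big)=-V_{f_0}\big((f-f_0)u_f\big),\qquad V_f-V_{f_0}=-V_f(f-f_0)V_{f_0}.\tag{28}$$

**Lemma 15.** *(a) We have $\|u_f\|_\infty\le\|\Psi\|_\infty$. For $2\le q<\infty$, $u_f$ belongs to $C([0,T];W^{2,q})\cap C^1([0,T];L^q)$, with norm bounded in terms of $\|f\|_\infty$.*

*(b) Let $F$ range over a bounded subset of $H_K^\alpha$, and fix $\eta$. Then $v_{F,\eta}$ is bounded in $H^{\alpha+2}(\mathcal O)$. For $k<\alpha+2-d/2$, the map $F\mapsto v_{F,\eta}$ is continuous from the uniform norm to $C^k(\overline{\mathcal O})$.*

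*(c) If $F\in H_K^\alpha$, then $u_f\in C([0,T];H^{\alpha+1}_{\rm loc}(\mathcal O))$.*

**Proof.** The parabolic embedding and trace theorems give $\Psi\in C^{5/2,5/4}(\overline Q)$ and $u_0\in H^{\alpha+1}(\mathcal O)$.

(a) Existence in $W_q^{2,1}(Q)$ follows from [19, Theorem IV.9.1], and the first bound is the maximum principle. We have $u_f-\Psi=V_0\omega$ with $\omega=-S_0\Psi-fu_f$ bounded. So $u_f$ is bounded in $W^{2,1}_q(Q)$, and $\omega$ is Hölder continuous in time with values in $L^q$. For such a forcing term and zero initial value, [21, Theorem 4.3.1] gives the stated regularity and bound.

(b) The function $v_{F,\eta}$ solves
$$\tfrac12\Delta v_{F,\eta}=fv_{F,\eta}-v_{F,\eta'},$$
and it has the boundary values of $\int\eta\Psi\,dt\in H^{\alpha+2}$. Multiplication by $f$ is bounded on $H^l$ for $0\le l\le\alpha$. Elliptic regularity, applied inductively for all $\eta$ at once, gives the bound. By (26) and (28) the map is continuous into $L^2$, and interpolation gives continuity into $C^k$.

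(c) For $\chi\in C_c^\infty(\mathcal O)$ and $u=u_f$,
$$S_0(\chi u)=-f\chi u-\nabla\chi\cdot\nabla u-\tfrac12u\Delta\chi.$$
If $u\in L^2_tH^{l+1}_{\rm loc}$ with $l\le\alpha$, the right side lies in $L^2_tH^l$. The energy estimate for the heat equation on $\mathbb R^d$ then gives $\chi u\in L^2_tH^{l+2}\cap C_tH^{l+1}$. Induction on $l$ finishes the proof. ∎

**Proof of Proposition 2.** (a) The solution is nonnegative, and it is positive at some $(x_1,t_1)\in Q$. By the strong maximum principle it is positive on $\mathcal O\times(t_1,T)$. At a boundary point with $g(x,\cdot)\equiv0$, Hopf's lemma gives a negative outer normal derivative for $t>t_1$; see [27, Chapter 3]. In both cases take $\eta\ge0$ supported in $(t_1,T)$. At the remaining boundary points $u_f(x,\cdot)=g(x,\cdot)\not\equiv0$.

(b) If $u_f(x,\cdot)\equiv0$, then $u_0(x)=0$. By Lemma 15(c) the equation holds at $(x,0)$, and it gives $\Delta u_0(x)=0$. ∎

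**Proof of Proposition 11.** The bounds (9) follow from (6), (26), (28) and Lemma 15(a). Moreover, by (28),
$$w-Ih=-V_{f_0}\Big(\big(f-f_0-\Phi'(F_0)h\big)u_{f_0}+(f-f_0)w\Big),$$
$$(I_F-I)\psi=-V_f\Big(\big(\Phi'(F)-\Phi'(F_0)\big)\psi u_f+\Phi'(F_0)\psi w+(f-f_0)I\psi\Big).$$
The two arguments are bounded pointwise by multiples of $h^2+|hw|$ and of $|h\psi|+|\psi w|+|h\,I\psi|$. Now (26) and (9) give (10), (11) and $\|w-Ih\|_\infty\lesssim\|h\|_\infty^2$. This also proves continuous differentiability.

For (12), write $w=-V_f(h\omega)$ with $\omega=u_{f_0}\int_0^1\Phi'(F_0+\theta h)d\theta$. By Lemma 15(a), $\omega(\cdot,t)$ is bounded in $W^{2,q}$ for every finite $q$, so it is a bounded multiplier on $H^2(\mathcal O)$. Extending $\omega(\cdot,t)\varphi$ to $\mathbb R^d$, we get
$$\Big|\int_{\mathcal O} h\,\omega(\cdot,t)\varphi\Big|\lesssim\|h\|_{H^{-2}(\mathbb R^d)}\|\varphi\|_{H^2}.$$
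Then (27) gives (12). ∎

**Proof of Proposition 12.** The set $\Theta$ is compact in the uniform norm. For each $(x,F_0)\in K\times\Theta$, some $\partial^\gamma v_{F_0,\eta}(x)$ with $|\gamma|\le k$ is nonzero. By Lemma 15(b) it stays away from zero on a neighbourhood of $(x,F_0)$. A finite subcover gives the $\eta_i$ and the bound $a(x,s)\gtrsim s^k$. The same argument on $\{x_0\}\times\Theta$ gives the additional claim.

*1. A ball with no change of sign.* Let $H_x=\|h\|_{L^\infty(B(x,s))}$. We may assume that $e_s(x,h)<c_0H_x$ for a small constant $c_0$, since otherwise (14) and (15) are immediate.

Let $i$ attain the maximum in $a(x,s)$. Put $P_1=\mathsf Ph_{x,s}$, and let $P_2$ be the Taylor polynomial of degree $k$ of $v_i(x+s\,\cdot)$ at the origin. In the supremum norm of the unit ball, $\|P_1\|\ge H_x/2$ and $\|P_2\|\simeq a(x,s)$.

For small $s$, the set $B(0,1)\cap s^{-1}(\mathcal O-x)$ contains a ball $B(y_0,1/4)$. A product of nonzero polynomials cannot vanish on a ball. So, by compactness,
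$$\max_{|y-y_0|\le1/8}|P_1(y)P_2(y)|\ge c_1\|P_1\|\|P_2\|,$$
where $c_1>0$ depends only on $\alpha,k,d$. At a maximiser, $|P_l|\ge c_1\|P_l\|$ for $l=1,2$. Since $\|\nabla P_l\|\lesssim\|P_l\|$, these bounds persist, with $c_1/2$, on a ball of fixed radius inside $B(y_0,1/4)$.

On that ball $|h_{x,s}-P_1|\le c_0H_x$. Because $v_i$ is bounded in $C^{k+1/4}$, we also have
$$|v_i(x+s\,\cdot)-P_2|\lesssim s^{k+1/4}\lesssim s^{1/4}a(x,s).$$
For small $c_0$ and $s_0$ we obtain a ball $B'\subset B(x,s)\cap\mathcal O$, of radius comparable to $s$, on which
$$|h|\gtrsim H_x,\qquad|v_i|\gtrsim a(x,s).$$
In particular $h$ and $v_i$ have constant signs on $B'$.

*2. Testing the equation.* Let $\chi\ge0$ be a fixed smooth bump function, rescaled to have support in $B'$. Then
$$\Big|\int\chi\,(f-f_0)\,v_i\Big|=\Big|\int_Qw\,S_f^*(\eta_i\chi)\Big|\lesssim s^{d/2}\big(s^{-2}+\|f\|_\infty\big)\|w\|_{L^2(Q_{x,s})}.$$
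Since $\Phi'>0$ and $F_0$ is bounded, $f-f_0$ has the sign of $h$ and $|f-f_0|\gtrsim1\wedge|h|$. The left side is therefore at least a multiple of $s^d(1\wedge H_x)\,a(x,s)$. As $\|f\|_\infty\lesssim1+\|F\|_\infty$, this proves (15). Applying the same test function to $S_{f_0}Ih=-\Phi'(F_0)hu_{f_0}$ proves (14). ∎

**Proof of Proposition 13.** Steps 1 and 2 follow the scheme of [23, 12]. Because $\mathscr G$ is uniformly bounded, the Hellinger distance between single observations is equivalent to the $L^2$-distance between regression functions. The square of the latter also bounds, up to a constant, the mean and second moment of the log-likelihood ratio [25, Proposition 1.3.1].

*1. Prior mass.* For $l=0,2$, the unit ball $\mathcal H_1$ of $\mathcal H$ has metric entropy $O(t^{-d/(\alpha+l)})$ at radius $t$ in $H^{-l}(\mathbb R^d)$; see [7]. By [20, Theorem 1.2],
$$-\log\Pi'(\|F'\|_{H^{-l}}\le t)\lesssim t^{-d/(\alpha+l-d/2)}.$$
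Take $t=r^{\alpha+l-d/2}$, so that $\tau t=Rr^{\alpha+l}$. Since $\tau\le1$, the Gaussian correlation inequality [28] gives $\Pi_N(\mathcal B)\ge e^{-CD}$, where
$$\mathcal B=\{F:\|F\|_{H^{-2}}\le\varepsilon,\ \|F\|_2\le Rr^\alpha,\ \|F\|_{C^2}\le1\}.$$
As $\tau^{-2}\le D$, the Cameron–Martin formula gives $\Pi_N(F_0+\mathcal B)\ge e^{-C'D}$. On $F_0+\mathcal B$ we have $\|\mathscr G(F)-\mathscr G(F_1)\|_2\lesssim\varepsilon$ by (12), and $N\varepsilon^2=D$. Hence [10, Lemma 8.1] shows that
$$\int e^{\ell_N(F)-\ell_N(F_1)}d\Pi_N(F)\ge e^{-C_1D}$$
with probability tending to one. The expectation of $\int\Xi_Ne^{\ell_N(F)-\ell_N(F_1)}d\Pi_N$ is the integral on the right of (17). Markov's inequality proves (a).

*2. Sieve and tests.* By Borell's isoperimetric inequality, the set $\mathcal S=MR\,\mathcal H_1+\mathcal B$ has prior mass at least $1-e^{-(A+C_1)D}$ for large $M$. So $\pi_N(\mathcal S^c)=O_P(e^{-AD})$ by (a). On $\mathcal S$ we have $\|F\|_{C^2}\lesssim R$. For $l=0,2$, the set $\mathcal S$ is covered by $e^{CD}$ balls of $H^{-l}$-radius $CRr^{\alpha+l}$.

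Let $\mathcal S'\subset\mathcal S$ and $\varepsilon'\ge\varepsilon$, and suppose that $\mathscr G(\mathcal S')$ is covered by $e^{CD}$ balls of $L^2$-radius $C\varepsilon'$. For large $L$, [10, Theorem 7.1] provides tests of $F_1$ against $\{F\in\mathcal S':\|w\|_2>L\varepsilon'\}$ with both errors at most $e^{-(A+C_1)D}$. By (a), this set has posterior mass $O_P(e^{-AD})$.

We apply this twice, using (9) and then (12). For any fixed $M'$, outside a set of posterior mass $O_P(e^{-AD})$ we have $F\in\mathcal S$ and
$$\|w\|_2\lesssim Rr^\alpha,\qquad\text{and}\qquad\|w\|_2\lesssim\varepsilon\ \text{ if }\|F\|_{C^2}\le M'.\tag{29}$$
When $R=1$, this proves (b).

*3. Local oscillation.* By (13), the derivatives of order at most two of $s^{d/2-\alpha}(F'_{x,s}-\mathsf PF'_{x,s})$ are Gaussian processes on the unit ball with bounded variance. Their increments have standard deviation $O(|y-y'|^{1/4})$. Dudley's bound gives $\mathbb E\,e_s(x,F')^2\lesssim s^{2\alpha-d}$. Since $X_s$ has $O(s^{-d})$ points,
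$$\mathbb E|F'|_s\lesssim s^{\alpha-d/2}\sqrt D\qquad\text{for }s\ge r.$$
By (13) again, $|\cdot|_s\lesssim s^{\alpha-d/2}$ on $\mathcal H_1$. Gaussian concentration and (a) now show that, for any given $s\in[r,1]$,
$$|h|_s\lesssim Rs^{\alpha-d/2}\tag{30}$$
outside a set of posterior mass $O_P(e^{-AD})$. We use this for $s=\rho$ and for $s=r^{\alpha/(\alpha+2+k)}$, and restrict attention to those $F\in\mathcal S$ that satisfy (29) and (30).

*4. A bound in $C^2$.* We claim that $\|F\|_{C^2}\le M'$ for a constant $M'$ that can be fixed in advance. This is clear if $R=1$.

Otherwise $\alpha>\alpha_k+d/2$, so $\alpha\ge2k+d+3$ and $\alpha>2k+3d/2$. Take $s=r^{\alpha/(\alpha+2+k)}$. Since $\alpha>d$, we have $R\le r^{-d/2}=o(s^{-d/2-1-k/2})$. Therefore
$$Rs^{\alpha-d/2-2}\to0,\qquad R^2s^{\alpha+2-d/2}\to0.$$
By (15), (30) and the first bound in (29),
$$1\wedge\|h\|_\infty\lesssim Rs^{\alpha-d/2}(1+s^2R)\to0.$$
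So $\|F\|_\infty$ is bounded, and a second use of (15) gives $\|h\|_\infty\lesssim Rs^{\alpha-d/2}$. Because $\mathsf P$ is bounded from $L^\infty$ to $C^2$,
$$\|h\|_{C^2}\lesssim s^{-2}\big(|h|_s+\|h\|_\infty\big)\lesssim Rs^{\alpha-d/2-2}\to0.$$
This proves the claim, with $M'=1+\sup_\Theta\|F_0\|_{C^2}$.

The second bound in (29) now gives $\|w\|_2\lesssim R\rho^{\alpha+2+k}$. Inserting this and (30) into the nonlinear form of (16), with $s=\rho$, proves (c). ∎

**Proof of Proposition 14.** The $\zeta_l$ have disjoint supports, so $\|b\|_{H^\alpha}\lesssim s^{-\alpha}\|b\|_2$. The function
$$F_b-F_*=b\int_0^1(\Phi^{-1})'(f_*+\theta b)\,d\theta$$
has compact support in $\mathcal O\cap\mathcal N$. The first bound follows because $H^\alpha(\mathcal O)$ is an algebra in which composition with a smooth function preserves bounded sets.

For the second bound, fix $t$ and write $u=u_{f_*}(\cdot,t)$. By (27) and (28), it suffices to show that
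$$\Big|\int bu\varphi\Big|\lesssim s^{2+j}\|b\|_2\qquad\text{for }\varphi\in H^2\cap H_0^1,\ \|\varphi\|_{H^2}\le1.$$
Let $\varphi_l$ be the $L^2(B_l)$-projection of $\varphi$ onto the affine functions. Let $P_l$ be the Taylor polynomial of $u$ at $x_l$, of degree $j+1$ in case (I) and of degree one in case (II). Since $\zeta_l$ is orthogonal to $P_l\varphi_l$,
$$\int_{B_l}bu\varphi=\int_{B_l}b\,u\,(\varphi-\varphi_l)+\int_{B_l}b\,(u-P_l)\,\varphi_l.$$
Here $\|\varphi-\varphi_l\|_{L^2(B_l)}\lesssim s^2\|\varphi\|_{H^2(B_l)}$ and $\|\varphi_l\|_{L^2(B_l)}\le\|\varphi\|_{L^2(B_l)}$.

In case (I), Lemma 15(c) shows that $u_{f_*}$ is continuous in time with values in $C^{j+2}$ near $\Gamma$. Its spatial derivatives of order less than $j$ vanish on $\Gamma$, since all their time averages do. Thus $|u|\lesssim s^j$ and $|u-P_l|\lesssim s^{j+2}$ on $B_l$.

In case (II), Lemma 15(a) bounds $u$ in $C^{3/2}(\overline{\mathcal O})$. So $|u|\lesssim s$ and $|u-P_l|\lesssim s^{3/2}$ on $B_l$. The balls lie in a boundary strip $E$ of width $O(s)$, where the Poincaré and trace inequalities give
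$$\|\varphi\|_{L^2(E)}\lesssim s\|\nabla\varphi\|_{L^2(E)}\lesssim s^{3/2}.$$

In both cases, summing over $l$ with the Cauchy–Schwarz inequality gives the required bound. ∎
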